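# On the Limits of the Containment Theorem

Claude

*Autonomous unpublished manuscript*

## Clones, Cancellation, and a Converse

**Abstract.** The Containment Theorem of Barthe, Crubillé, Dal Lago and Gavazzo says that the simply typed λ-calculus adds no first-order function to a clone of real functions. We ask whether any stronger language has this property. Fix a clone $\mathfrak F$ containing the constants. Call a set of higher-order primitives *conservative* if, after adding it to the calculus, the theorem still holds for every clone containing $\mathfrak F$. The primitives may be arbitrary set-theoretic functionals. For clones $\mathfrak F$ of real-analytic functions we prove a dichotomy: the conservative primitives of all types are λ-definable over $\mathfrak F$, up to contextual equivalence, if and only if $\mathfrak F$ is *taut*. This means that identifying variables of a function in $\mathfrak F$ never makes a variable disappear. In particular, only λ-definable primitives preserve the theorem for all clones. The converse of containment also holds over addition alone and over multiplication alone, but fails over the polynomials. Over every analytic clone it holds up to order two, and over every clone that is not taut, analytic or not, it fails at order three.

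## 1 Introduction

Higher-order functions make numerical programs easier to write without changing which numerical functions can be written. Barthe, Crubillé, Dal Lago and Gavazzo [2] use open logical relations to make this precise. Their Containment Theorem starts from any class of real functions that contains the projections and is closed under composition. It shows that the first-order programs of the simply typed λ-calculus over that class stay inside the class. One proof thus covers polynomials, continuous functions, differentiable functions, and many other classes.

For a single class, the calculus is far from being the largest language with this property. A primitive for integration over $[0,1]$ preserves both polynomials and continuous functions. It does not preserve the everywhere defined rational functions, however, since
$$\int_0^1 \frac{x}{1+x^2y^2}\,dy=\arctan x .$$
Containment for the λ-calculus survives every enlargement of the first-order library, and containment for integration does not.

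In this paper we ask whether this robustness *characterizes* the λ-calculus. Suppose that a primitive, of any type, preserves containment for all libraries extending a given one. Must it be a λ-term over that library in disguise?

The hypothesis is weak. It speaks only about first-order programs, and it assumes no continuity, computability or parametricity. It also says only that each program denotes *some* function of the library, with no uniformity between programs or libraries. The answer turns out to depend on whether variables can cancel, as they do in $x-y$ when $x$ and $y$ are identified.

- In Section 4 we show that, over any library of real-analytic functions, the answer is positive for primitives of order at most two.
- In Section 5 we show that, over analytic libraries without cancellation, it is positive at all types, up to contextual equivalence. Taking the smallest library gives a converse of the Containment Theorem itself.
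- In Section 6 we show that a single cancellation, in any library at all, yields a counterexample of order three.

We work in ZFC.

## 2 The Rules of the Game

A *clone* is a set of functions $\mathbb R^n\to\mathbb R$ ($n\ge1$) that contains the projections and the constant functions and is closed under composition. We require the constants because the calculus has numerals. A clone is *analytic* if its members are real-analytic on the whole of $\mathbb R^n$. We write $\mathfrak A$ for the clone of all functions.

The calculus $\Lambda_{\mathfrak F}$ is the simply typed λ-calculus over a ground type $\mathtt R$, with a numeral for each real and an operator for each function in $\mathfrak F$. As in [2], it is interpreted in the full type hierarchy: $[\![\mathtt R]\!]=\mathbb R$, and $[\![\sigma\to\tau]\!]$ is the set of all functions from $[\![\sigma]\!]$ to $[\![\tau]\!]$. A *primitive* is any element of some $[\![\tau]\!]$. For a set $\Pi$ of primitives, $\Lambda_{\mathfrak F}[\Pi]$ has an additional constant for each member of $\Pi$. We often identify a term with its denotation.

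We leave out product types, which loses nothing. Every type is definably isomorphic to a product of product-free types, so a primitive can be replaced by its components, and normal forms of product-free judgments then contain no pairs. Thus each type has the shape $\tau_1\to\dots\to\tau_m\to\mathtt R$. Its *order* is $0$ if $m=0$, and otherwise one more than the largest order of a $\tau_i$.

**Containment Theorem** ([2, Theorem 1]). *For every clone $\mathfrak G$, every term $x_1:\mathtt R,\dots,x_n:\mathtt R\vdash t:\mathtt R$ of $\Lambda_{\mathfrak G}$ denotes a function in $\mathfrak G$.*

**Definition 1.** Let $\Pi$ be a set of primitives and $\mathfrak F$ a clone.

- $\Pi$ is *$\mathfrak F$-conservative* if, for every clone $\mathfrak G\supseteq\mathfrak F$, every term $x_1:\mathtt R,\dots,x_n:\mathtt R\vdash t:\mathtt R$ of $\Lambda_{\mathfrak G}[\Pi]$ denotes a function in $\mathfrak G$.
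- $\Pi$ is *$\mathfrak F$-definable* if there are closed terms $t_\Phi$ of $\Lambda_{\mathfrak F}$, for $\Phi\in\Pi$, such that replacing each $\Phi$ by $t_\Phi$ preserves the value of every closed term of type $\mathtt R$ of $\Lambda_{\mathfrak A}[\Pi]$.

Definability is thus contextual equivalence with λ-terms, where contexts may use all first-order functions and the primitives may be nested. By the Containment Theorem, definable sets are conservative.

*Remark 1.* Conservativity says exactly that the Fundamental Lemma for the open logical predicate of [2, Section 4] holds in $\Lambda_{\mathfrak G}[\Pi]$ for every $\mathfrak G\supseteq\mathfrak F$. Indeed, that lemma implies containment. Conversely, if containment holds, then every well-typed term satisfies the predicate, by induction on its type.

**Definition 2.** For an $n$-ary function $\varphi$ and a map $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$, put
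$$\varphi^\pi(y_1,\dots,y_m)=\varphi(y_{\pi(1)},\dots,y_{\pi(n)}).$$
A clone is *taut* if, whenever a member $\varphi$ depends on its $i$-th variable, each $\varphi^\pi$ depends on its $\pi(i)$-th variable.

*Example 1.* The following analytic clones are taut, and so are their subclones.

- Any clone generated by unary analytic functions. This includes the least clone, which consists of the projections and the constants.
- The clone generated by multiplication, which consists of the monomials with real coefficients.
- The analytic functions each of whose partial derivatives is either identically zero or everywhere positive. The chain rule gives both closure under composition and tautness. This clone contains addition, $\exp$, $\tanh$ and positive scalings.

A clone containing subtraction is not taut. So addition and multiplication each generate a taut clone, but together they do not.

**Theorem 1.** *Let $\mathfrak F$ be a clone.*

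1. *If $\mathfrak F$ is analytic, every $\mathfrak F$-conservative primitive of order at most two is the denotation of a closed term of $\Lambda_{\mathfrak F}$.*
2. *If $\mathfrak F$ is analytic and taut, every $\mathfrak F$-conservative set of primitives is $\mathfrak F$-definable.*
3. *If $\mathfrak F$ is not taut, there is an $\mathfrak F$-conservative primitive of order three that is not even $\mathfrak A$-definable.*

*Hence, for analytic $\mathfrak F$, conservativity and definability coincide if and only if $\mathfrak F$ is taut.*

Taking the least clone for $\mathfrak F$ gives the following.

**Corollary 1 (Converse of the Containment Theorem).** *A set of primitives preserves the Containment Theorem for all clones if and only if it is definable by simply typed λ-terms with numerals.*

## 3 A Primitive That Counts

We first look at why cancellation matters, in the simple case of polynomials.

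Call a functional $K:\mathbb R^{\mathbb R}\to\mathbb R$ *$0$-query* if it is constant. Call it *$(n+1)$-query* if there are a real $q$, its *first query*, and $n$-query functionals $K_c$ ($c\in\mathbb R$) such that $K(g)=K_{g(q)}(g)$ for all $g$. Inside a first-order program, a third-order primitive only meets arguments of this kind. We record this for the type
$$\omega=(\mathtt R\to\mathtt R\to\mathtt R\to\mathtt R\to\mathtt R)\to((\mathtt R\to\mathtt R)\to\mathtt R)\to\mathtt R ,$$
whose first argument will be needed only in Section 6.

**Lemma 1.** *Let $\Phi\in[\![\omega]\!]$. Suppose that for each $n$ there is a closed term $V_n$ of $\Lambda_{\mathfrak F}$ such that $\Phi\,h\,K=V_n\,h\,K$ for all $h$ and all $n$-query $K$. Then $\Phi$ is $\mathfrak F$-conservative.*

*Proof.* Take a first-order term of $\Lambda_{\mathfrak G}[\Phi]$, with $\mathfrak G\supseteq\mathfrak F$, in long normal form. All its variables have type $\mathtt R$ or $\mathtt R\to\mathtt R$. In an innermost occurrence $\Phi\,s\,(\lambda g.s')$, the term $s'$ is built from such variables, numerals and operators, without abstraction. If $g$ occurs $n$ times in $s'$, then $\lambda g.s'$ is $n$-query under every valuation of its free variables: evaluate the occurrences from the inside out.

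We may therefore replace this subterm by the normal form of $V_n\,s\,(\lambda g.s')$. This removes one occurrence of $\Phi$ and preserves the denotation. When none is left, the Containment Theorem applies. ∎

For instance, the primitive that returns $0$ when $K$ is $n$-query for some $n$, and $1$ otherwise, is conservative. This is why, from order three on, Definition 1 asks for contextual equivalence rather than equality.

Now let $\mathfrak F$ be the polynomials. Put $\tilde K g=Kg-K(\lambda z.0)$ and
$$t_k(K)=\tilde K\Big(\lambda x_1.\cdots\tilde K\Big(\lambda x_k.\prod_{i<j}(x_i-x_j)\Big)\cdots\Big).$$
Suppose that $K$ is $n$-query, and let $Q$ be the set of at most $n$ points that it queries on the zero function. Then $\tilde Kg=0$ whenever $g$ vanishes on $Q$. For $k>n$ the product vanishes on $Q^k$, so $t_k(K)=0$. By Lemma 1, the sum $\sum_{k\ge1}t_k(K)$, extended arbitrarily to the remaining $K$, is conservative.

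Consider, however, the functionals
$$D_N(g)=\begin{cases}1&\text{if }g(i)\neq0\text{ for some }i\in\{1,\dots,N\},\\0&\text{otherwise,}\end{cases}$$
each of which is denoted by a term of $\Lambda_{\mathfrak A}$. The sum takes the value $N$ on $D_N$. A λ-term takes only finitely many values on $\{0,1\}$-valued arguments $K$, since its normal form applies a fixed function to finitely many outermost calls of $K$. So the sum is not definable.

The example uses the pigeonhole principle to make two variables equal, and cancellation to erase a computation when they are. Theorem 1 says that, over analytic clones, there is no counterexample without cancellation.

## 4 Warming Up: Order Two

In this section and the next, $\mathfrak F$ is analytic and $\Pi$ is $\mathfrak F$-conservative.

A *signature* $\Sigma$ is a finite context of variables of order at most one, called *symbols*. An *interpretation* assigns an arbitrary function $\mathbb R^k\to\mathbb R$ to each $k$-ary symbol ($k\ge0$). An *entry* consists of a $k$-ary symbol and $k$ real arguments. We prove the following result, which gives Theorem 1(1) when applied to $\Phi\,f_1\cdots f_k$.

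**Proposition 1.** *For every term $\Sigma\vdash t:\mathtt R$ of $\Lambda_{\mathfrak F}[\Pi]$ there is a term $\Sigma\vdash t':\mathtt R$ of $\Lambda_{\mathfrak F}$ with the same value under every interpretation.*

### 4.1 Forms

We need canonical representatives for first-order terms.

**Definition 3.** *Atoms* and *forms* over $\Sigma$ are defined by simultaneous induction.

- An atom is an expression $f(u_1,\dots,u_k)$, where $f$ is a $k$-ary symbol, its *head*, and the $u_i$ are forms.
- A form consists of a finite set $A$ of atoms and a function $\mathbb R^A\to\mathbb R$ from $\mathfrak F$ that depends on every coordinate. If $A$ is empty, the form is a real constant.

We regard an atom as a form by means of the identity function. For $\varphi\in\mathfrak F$, the form $\varphi(u_1,\dots,u_k)$ is obtained by composing the functions and discarding the atoms on which the composite does not depend. The *subforms* of $u$ are $u$ itself, its atoms, and the subforms of their arguments. The *depth* of a form is the largest depth of its atoms, and that of an atom is one more than the largest depth of its arguments, with $\max\emptyset=0$.

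A form $u$ has an evident value $[\![u]\!]_I$ under an interpretation $I$. Computing it *consults* finitely many entries, and any interpretation that agrees with $I$ on them gives the same value. Every form can be written as a term of $\Lambda_{\mathfrak F}$. Conversely, by normalization, every term $\Sigma\vdash t:\mathtt R$ of $\Lambda_{\mathfrak F}$ has the same values as some form. There are $\mathfrak c=|\mathbb R|$ forms, since there are only $\mathfrak c$ continuous functions.

**Lemma 2 (Separation).** *Let $U$ be a finite set of forms closed under subforms, let $A$ be its set of atoms, and let $D\subseteq\mathbb R$ have size less than $\mathfrak c$. View each $u\in U$ as a function on $\mathbb R^A$. There is $\xi\in\mathbb R^A$ such that:*

1. *the numbers $u(\xi)$, for $u\in U$, are distinct, and $u(\xi)\notin D$ unless $u$ is constant;*
2. *the equations $I(f)(u_1(\xi),\dots,u_k(\xi))=\xi_e$, for $e=f(u_1,\dots,u_k)\in A$, concern distinct entries, and every $I$ satisfying them has $[\![u]\!]_I=u(\xi)$ for all $u\in U$.*

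*In particular, two forms with the same value under all interpretations are equal.*

*Proof.* Distinct forms are distinct analytic functions on $\mathbb R^A$, and a finite product of nonzero analytic functions is nonzero. So there is a point $p$ at which the members of $U$ take distinct values. For the same reason there is a point $q$ with $u(q)\ne u(p)$ for every nonconstant $u\in U$.

Along the line $p+\lambda(q-p)$, each equation $u=u'$ with $u\neq u'$ has countably many solutions $\lambda$. So does each equation $u=d$ with $u$ nonconstant and $d\in D$. Fewer than $\mathfrak c$ values of $\lambda$ are excluded, which proves (1).

Distinct atoms with the same head differ in some argument, so by (1) they give distinct entries. The rest of (2) follows by induction on $u$. ∎

### 4.2 From Containment to Uniformity

Fix $t$ as in Proposition 1, and write $\Psi(I)$ for its value under $I$. Let $\Sigma^+$ be obtained by giving each symbol an extra first argument. An interpretation $J$ of $\Sigma^+$ is then a family of interpretations $J_z$ of $\Sigma$, indexed by $z\in\mathbb R$. We call them its *slices*.

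Let $x$ be a new nullary symbol. A form $u$ over $\Sigma^+,x$ *represents* $J$ if
$$[\![u]\!]_{J,z}=\Psi(J_z)\qquad\text{for all }z\in\mathbb R,$$
where $z$ interprets $x$. Every $J$ is represented by some form. Indeed, let $\mathfrak G$ be the clone generated by $\mathfrak F$ and the functions of $J$. The map $z\mapsto\Psi(J_z)$ is denoted by a first-order term of $\Lambda_{\mathfrak G}[\Pi]$, so it belongs to $\mathfrak G$. This is our only use of conservativity.

**Lemma 3 (Finite Determination).** *For every $I$ there is a finite set of entries such that $\Psi(I')=\Psi(I)$ whenever $I'$ agrees with $I$ on this set.*

*Proof.* Suppose that this fails at $I$. List the forms over $\Sigma^+,x$ as $(u_\alpha)_{\alpha<\mathfrak c}$. We build an interpretation $J$ by transfinite recursion, fixing finitely many slices at each stage.

At stage $\alpha$, fewer than $\mathfrak c$ slices have been fixed. Choose $z$ whose slice has not. Let $J^0$ have the fixed slices, and have $I$ as every other slice. Put $v=[\![u_\alpha]\!]_{J^0,z}$. By assumption, some $I'$ agrees with $I$ on the entries consulted in slice $z$ and has $\Psi(I')\ne\Psi(I)$. Fix slice $z$ to be one of $I,I'$ on which $\Psi$ differs from $v$. Fix all other consulted slices as they are in $J^0$.

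At the end, fill the remaining slices arbitrarily. For the $z$ and $v$ of stage $\alpha$ we have $[\![u_\alpha]\!]_{J,z}=v\ne\Psi(J_z)$. So no form represents $J$, a contradiction. ∎

Call a form over $\Sigma^+,x$ *reduced* if every atom among its subforms, other than $x$, has a nonconstant argument. Every $J$ is represented by a reduced form: working from the inside out, replace each atom other than $x$ whose arguments have become constant by its value under $J$.

**Lemma 4.** *There is an interpretation $J$ of $\Sigma^+$ with the following property. For all distinct reduced forms $u,u'$ and every finite $E\subseteq\mathbb R$, there is $z\notin E$ such that $[\![u]\!]_{J,z}\ne[\![u']\!]_{J,z}$, and every entry of $J$ consulted in these two evaluations has an argument outside $E$.*

*Proof.* List the triples $(u,u',E)$ in order type $\mathfrak c$, and fix finitely many entries at each stage. At the stage of $(u,u',E)$, let $D$ consist of $E$ and the arguments of all entries fixed so far. Apply Lemma 2 to the subforms of $u$, $u'$ and $x$. Since the forms are reduced, the equations for the atoms other than $x$ concern entries with an argument outside $D$. These entries are still free, so we can impose the equations. Then $z=\xi_x$ is as required. Entries that are never fixed receive arbitrary values. ∎

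*Proof of Proposition 1.* Take $J$ from Lemma 4, and a reduced form $u$ representing it. We claim that $u$ also represents every $J'$ that differs from $J$ in finitely many entries.

Let $E$ be the set of arguments of these entries, and let $u'$ be a reduced form representing $J'$. If $u'\neq u$, take $z$ from Lemma 4. Then $J'_z=J_z$, because $z\notin E$, and the evaluation of $u'$ at $J,z$ consults no altered entry. Hence
$$[\![u]\!]_{J,z}=\Psi(J_z)=\Psi(J'_z)=[\![u']\!]_{J',z}=[\![u']\!]_{J,z},$$
a contradiction. This proves the claim.

Now let $I$ be any interpretation of $\Sigma$, and let $L$ have $I$ as every slice. Choose a finite modification $J'$ of $J$ that agrees with $L$ on two finite sets: the entries consulted by $u$ at $L,0$, and the entries of slice $0$ given by Lemma 3 for $I$. Then
$$\Psi(I)=\Psi(J'_0)=[\![u]\!]_{J',0}=[\![u]\!]_{L,0}.$$
So $t'$ is obtained by writing $u$ as a term, erasing the extra first arguments, and replacing $x$ by $0$. ∎

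By Proposition 1 and Lemma 2, every term $\Sigma\vdash t:\mathtt R$ of $\Lambda_{\mathfrak F}[\Pi]$ has exactly one form with the same values. We call it *the form of* $t$.

## 5 Higher Types over Taut Clones

We now assume in addition that $\mathfrak F$ is taut, and prove Theorem 1(2). Fix $\Phi\in\Pi$, of type $\sigma_1\to\dots\to\sigma_k\to\mathtt R$.

We apply $\Phi$ to generic arguments built from first-order symbols, and read a λ-term off the resulting form. Tautness ensures that nothing in this form can be hidden by cancellation. We then show that agreement on generic arguments implies contextual equivalence.

### 5.1 Probes

**Definition 4.** *Addresses* are typed variables, generated together with *slots* as follows.

- There are *root* addresses $a_1,\dots,a_k$, of types $\sigma_1,\dots,\sigma_k$.
- An address $a$ of type $\tau_1\to\dots\to\tau_m\to\mathtt R$ *owns* the slots $s=(a,i,n)$, for $1\le i\le m$ and $n\ge1$.
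- If $\tau_i=\rho_1\to\dots\to\rho_l\to\mathtt R$, this slot has a list $\vec c_s$ of $l$ new addresses, its *children*, of types $\rho_1,\dots,\rho_l$.

Addresses and slots make up a forest of finite height. Two distinct slots are *twins* if they differ only in $n$. The parts of the forest below two twins are canonically isomorphic.

A *layout* is a finite, ancestor-closed part $W$ of this forest that contains the roots, the children of each of its slots, and at least one slot $(a,i,n)$ for each of its addresses $a$ and each $i$. It has *width at least $w$* if it always contains at least $w$ such slots. The layout $W_N$ is obtained by allowing exactly the indices $n\le N$ throughout. For $N\ge2$, the layout $W_N-s$ is obtained by removing the slot $s$ and everything below it.

For each address $a$ of $W$, take a symbol $f_a$ with one argument for each slot of $a$ in $W$. The *probe* of $a$ is the term, of the same type as $a$, given by
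$$p^W_a=\lambda y_1\dots y_m.\ f_a\Big(\big(y_i\ p^W_{\vec c_s}\big)_{s=(a,i,n)\in W}\Big),$$
where $p^W_{\vec c_s}$ is the list of probes of the children of $s$.

*Example 2.* If $a$ has type $(\mathtt R\to\mathtt R)\to\mathtt R$, its probe in $W_N$ is $\lambda g.f_a(g\,f_{c_1},\dots,g\,f_{c_N})$, with nullary symbols $f_{c_1},\dots,f_{c_N}$. It is a generic functional making $N$ queries in parallel.

If $t:\mathtt R$ is a term whose free variables are addresses of $W$, let $\langle t\rangle_W$ be the form of the term obtained by substituting probes for addresses. Put
$$T_W=\langle\Phi\,a_1\cdots a_k\rangle_W .$$

### 5.2 What Tautness Enforces

A *relabelling* $\theta$ substitutes for each symbol $f$ a term $\lambda\vec y.f'(y_{j_1},\dots,y_{j_l})$, where $f'$ is a symbol. It *keeps* the positions $j_1,\dots,j_l$ of $f$. It acts on forms by
$$\theta\big(f(\vec u)\big)=f'(\theta u_{j_1},\dots,\theta u_{j_l}),\qquad \theta\big(\varphi(e_1,\dots,e_n)\big)=\varphi(\theta e_1,\dots,\theta e_n).$$
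By uniqueness of forms, if $t$ has form $u$, then $\theta t$ has form $\theta u$.

An *occurrence* of an atom $e$ in $u$ is a sequence $e_0,j_0,e_1,\dots,j_{r-1},e_r=e$, where $e_0$ is an atom of $u$ and $e_{i+1}$ is an atom of the argument of $e_i$ in position $j_i$. It *passes through* these positions. Every atom of $\theta u$ is the image of an atom of $u$, so relabelling never increases depth. Tautness gives the converse.

**Lemma 5 (Persistence).** *An occurrence of $e$ in $u$ that passes only through positions kept by $\theta$ gives an occurrence of $\theta e$ in $\theta u$, of the same length.*

*Proof.* The function of $\theta u$ is obtained from that of $u$ by identifying atoms with the same image. By tautness it depends on every such image. So $\theta e_0$ is an atom of $\theta u$, and we continue by induction along the occurrence. ∎

For twins $s,s'$ of $W_N$, owned by $a$, we use three relabellings.

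- $\mathrm{del}_s$ drops the argument $s$ of $f_a$.
- $\mathrm{ren}_{s',s}$ replaces the symbol of each address below $s'$ by the symbol of the corresponding address below $s$.
- $\mathrm{dup}_{s',s}$ goes from the signature of $W_N-s'$ to that of $W_N$. It repeats the argument $s$ of $f_a$ in position $s'$.

Directly from the definition of probes, we have, up to β-conversion,
$$
\begin{aligned}
\mathrm{del}_s\,p_b^{W_N}&=p_b^{W_N-s}&&\text{if $b$ is not below $s$,}\\
\mathrm{ren}_{s',s}\,p_b^{W_N}&=\mathrm{dup}_{s',s}\,p_b^{W_N-s'}&&\text{if $b$ is not below $s'$,}\\
\mathrm{ren}_{s',s}\,p^{W_N}_{\vec c_{s'}}&=p^{W_N}_{\vec c_s}.
\end{aligned}\tag{1}
$$
Moreover, $\mathrm{del}_{s'}$ undoes $\mathrm{dup}_{s',s}$.

**Definition 5.** Let $P$ be a set of slots of $W_N$. A form $u$ over the signature of $W_N$ is *$P$-coherent* if the following hold.

- **(C1)** If $b$ is a child of a slot $s\notin P$, every occurrence in $u$ of an atom with head $f_b$ passes through $s$.
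- **(C2)** For every atom $f_a((u_s)_s)$ occurring in $u$, and all twins $s,s'$ owned by $a$, we have $\mathrm{ren}_{s',s}\,u_s=\mathrm{ren}_{s',s}\,u_{s'}$.

Informally, (C1) says that variables are used within their scope. Condition (C2) says that twin arguments come from the same λ-abstraction.

**Lemma 6.** *For $N\ge2$, the form $T_{W_N}$ is $\emptyset$-coherent, and its depth is at most that of $T_{W_1}$.*

*Proof.* By (1), $\mathrm{del}_sT_{W_N}=T_{W_N-s}$. The latter contains no symbol of a child of $s$. By Lemma 5, an occurrence violating (C1) would survive the deletion, so there is none.

Again by (1), $\mathrm{ren}_{s',s}T_{W_N}=\mathrm{dup}_{s',s}T_{W_N-s'}$. In the form on the right, every atom with head $f_a$ has equal arguments at $s$ and $s'$. By Lemma 5, the image of every atom occurring in $T_{W_N}$ occurs in the form on the left. This gives (C2).

Finally, let $\theta$ replace each $f_b$ by the symbol of the address obtained from $b$ by setting all indices $n$ to $1$, keeping all positions. Let $\theta'$ go from the signature of $W_1$ to that of $W_N$ by repeating every argument $N$ times. These two relabellings send the root probes of $W_N$ and of $W_1$ to the same terms. Hence $\theta T_{W_N}=\theta'T_{W_1}$. By Lemma 5, $\theta$ preserves depth, while $\theta'$ does not increase it. ∎

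### 5.3 Reading Back a Term

*Normal* terms $t$ and *neutral* terms $e$, both of type $\mathtt R$, are given by
$$t::=\varphi(e_1,\dots,e_n),\qquad e::=y\,(\lambda\vec z_1.t_1)\cdots(\lambda\vec z_m.t_m),$$
where $\varphi\in\mathfrak F$, or $\varphi$ is a numeral and $n=0$. Depth is defined as for forms and atoms. If the head of $e$ is an address $a$, then $\langle e\rangle_W$ is an atom with head $f_a$. Its argument at $s=(a,i,n)$ is $\langle t_i[\vec c_s/\vec z_i]\rangle_W$.

For a set $P$ of slots, let $\Delta(P)$ be the context consisting of the roots and the children of the slots in $P$.

**Lemma 7 (Faithfulness).** *Let $P$ be a set of slots of a layout $W$ of width at least $|P|+d$. Let $t,t'$ be normal terms over $\Delta(P)$ of depth at most $d$. If $\langle t\rangle_W=\langle t'\rangle_W$, then $[\![t]\!]=[\![t']\!]$.*

*Proof.* We use induction on $d$. If $d=0$, both terms are numerals.

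Otherwise, consider any two of the outermost neutral subterms of $t$ and $t'$ that give the same atom. They have the same head $a$. For each $i$, the width bound provides a slot $s=(a,i,n)$ of $W$ outside $P$. Its children are distinct variables outside $\Delta(P)$, so we may use them as the bound variables of the two $i$-th arguments. The two bodies then have the same form, namely the argument of the atom at $s$. By the induction hypothesis for $P\cup\{s\}$, they have the same denotation. Hence so do the two neutral terms.

Now identify, in the outer functions of $t$ and $t'$, the variables that correspond to the same atom. Equality of the forms says that the two resulting functions coincide. They are applied to terms with the same denotations, so $[\![t]\!]=[\![t']\!]$. ∎

Call $P$ *closed* if the owner of each slot in $P$ lies in $\Delta(P)$. In that case, no member of $P$ or of $\Delta(P)$ lies below a slot outside $P$.

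**Lemma 8 (Reconstruction).** *Let $P$ be a closed set of slots of $W_N$, with $N\ge|P|+d+1$. Every $P$-coherent form $u$ of depth at most $d$ equals $\langle t\rangle_{W_N}$ for some normal term $t$ over $\Delta(P)$ of depth at most $d$.*

*Proof.* We use induction on $d$. If $d=0$, the form is a constant. Otherwise it suffices to find a neutral term for each atom $f_a((u_s)_s)$ of $u$.

By (C1), $a\in\Delta(P)$. For each slot $s$ of $a$, the set $P\cup\{s\}$ is therefore closed, and $u_s$ is $(P\cup\{s\})$-coherent. By induction, $u_s=\langle t_s\rangle_{W_N}$ for a normal term $t_s$ over $\Delta(P\cup\{s\})$ of depth at most $d-1$.

For each $i$, choose a slot $s'=(a,i,n')\notin P$ of $W_N$, and put
$$B_i=\lambda\vec c_{s'}.\,t_{s'} .$$
This is a term over $\Delta(P)$. We claim that $a\,B_1\cdots B_m$ gives the required atom. Its argument at $s'$ is $u_{s'}$. Its argument at a twin $s$ of $s'$ is $\langle t'_s\rangle_{W_N}$, where $t'_s=t_{s'}[\vec c_s/\vec c_{s'}]$. Note that $s$ may belong to $P$.

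Put $W'=W_N-s'$. The closed set $P\cup\{s\}$ does not contain $s'$, so it lies in $W'$. By (1),
$$\mathrm{del}_{s'}\,\mathrm{ren}_{s',s}\,u_s=\langle t_s\rangle_{W'},\qquad \mathrm{del}_{s'}\,\mathrm{ren}_{s',s}\,u_{s'}=\langle t'_s\rangle_{W'} .$$
These two forms are equal by (C2). Both terms are over $\Delta(P\cup\{s\})$, and $W'$ has width at least $N-1\ge|P\cup\{s\}|+(d-1)$. Lemma 7 gives $[\![t_s]\!]=[\![t'_s]\!]$. Hence $\langle t'_s\rangle_{W_N}=u_s$, which proves the claim. ∎

**Proposition 2.** *There is a closed term $t_\Phi$ of $\Lambda_{\mathfrak F}$ such that, for all large $N$, $\Phi$ and $t_\Phi$ agree on the root probes of $W_N$ under every interpretation.*

*Proof.* Let $d$ be the depth of $T_{W_1}$, and put $N_0=d+2$. By Lemmas 6 and 8, for each $N\ge N_0$ we have $T_{W_N}=\langle t_N\rangle_{W_N}$ for a normal term $t_N$ over the roots, of depth at most $d$. Dropping all arguments with index $n>N_0$ gives
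$$\langle t_N\rangle_{W_{N_0}}=T_{W_{N_0}}=\langle t_{N_0}\rangle_{W_{N_0}}.$$
By Lemma 7, $[\![t_N]\!]=[\![t_{N_0}]\!]$. Take $t_\Phi=\lambda a_1\dots a_k.\,t_{N_0}$. ∎

### 5.4 From Probes to Arbitrary Contexts

Probes make no adaptive queries and do not mention $\Pi$. To reach all contexts, we lift a function $r:\mathbb R\to\mathbb R$ to each type $\tau=\tau_1\to\dots\to\tau_m\to\mathtt R$ by
$$r_\tau(g)=\lambda y_1\dots y_m.\ r\big(g\,(r_{\tau_1}y_1)\cdots(r_{\tau_m}y_m)\big).$$
The map $r_\tau$ is given by a λ-term in $r$, and it is the identity when $r$ is.

**Lemma 9.** *If $r$ has finite range, so does $r_\tau$. Moreover, for all large $N$ and every address $a$ of type $\tau$ in $W_N$, each element of the range of $r_\tau$ is the value of $p^{W_N}_a$ under some interpretation.*

*Proof.* We use induction on $\tau$. For $\tau_i=\rho_1\to\dots\to\rho_l\to\mathtt R$, let $C_i$ be the product of the ranges of the $r_{\rho_j}$. This set is finite and nonempty. The element $r_{\tau_i}y_i$ is determined by the numbers $r(y_i\,\vec c)$, for $\vec c\in C_i$. So $r_\tau(g)\,\vec y$ is a function of finitely many numbers in the range of $r$, with values in that range. There are finitely many such functions.

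For large $N$, interpret the symbols below the slots $(a,i,1),\dots,(a,i,N)$ so that the probes of their children run through $C_i$, with repetitions allowed. This is possible by induction, since these slots have disjoint sets of symbols below them. Interpret $f_a$ by applying $r$ to its arguments and then the function just found. ∎

*Proof of Theorem 1(2).* Choose $t_\Phi$ by Proposition 2 for each $\Phi\in\Pi$. Different roots have disjoint sets of symbols, so Lemma 9 gives the exact equality
$$r_\tau(\Phi)=r_\tau(t_\Phi)\qquad\text{whenever $r$ has finite range,}\tag{2}$$
where $\tau$ is the type of $\Phi$.

Let $M$ be a closed term of type $\mathtt R$ of $\Lambda_{\mathfrak A}[\Pi]$, and let $M'$ result from replacing each $\Phi$ by $t_\Phi$. Replace the operators of $M$ by symbols, and let $I$ be their intended interpretation. With a further unary symbol $r$, replace each $\Phi$ either by $r_\tau(\Phi)$ or by $r_\tau(t_\Phi)$. This gives two terms of $\Lambda_{\mathfrak F}[\Pi]$ over a signature, with values $\Psi(r,I)$ and $\Psi'(r,I)$.

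By Lemma 3, each of the two values at $(\mathrm{id},I)$ is determined by finitely many entries. Choose $r$ of finite range that agrees with the identity on the relevant entries. By (2),
$$[\![M]\!]=\Psi(\mathrm{id},I)=\Psi(r,I)=\Psi'(r,I)=\Psi'(\mathrm{id},I)=[\![M']\!].\qquad∎$$

## 6 On Cancellation and Hidden Computations

We turn to Theorem 1(3). Let $\mathfrak F$ be any clone that is not taut. The construction of Section 3 used sums, products and differences, none of which need be available now. We have a single cancellation, and we first turn it into a *gate*, which ignores its third argument when the first two are equal.

Let $h$ be a variable with four real arguments, and write $h_j(u,v,y)$ for $h\,j\,u\,v\,y$.

**Lemma 10.** *There is a term $G(u,v,y)$ of $\Lambda_{\mathfrak F}$, using $h$ only through $h_0,h_1,h_2$, with the following properties.*

1. *For every $h$ and $u$, the value $G(u,u,y)$ is independent of $y$.*
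2. *For a certain choice of $h_0,h_1,h_2$, called standard, and for $y\in\{0,1\}$, the value $G(u,v,y)$ is $y$ if $u\neq v$ and $0$ if $u=v$.*

*Proof.* Take a failure of tautness. Factor $\pi$ into identifications of two variables, followed by an injection, and consider the first step at which the variable in question disappears. That variable either is or is not one of the two being identified. Fix all uninvolved variables at constants witnessing the dependence before this step. We obtain one of two cases.

*Case 1.* There is $\psi\in\mathfrak F$ such that $\psi(u,u,y)$ is independent of $y$, but $\psi(a,b,c_0)\ne\psi(a,b,c_1)$ for some reals $a,b,c_0,c_1$. Put
$$G(u,v,y)=h_0\big(u,v,\psi(h_1(u,v,0),h_1(v,v,0),h_2(u,v,y))\big).$$
For the standard choice, let $h_1(u,v,0)$ be $a$ if $u\ne v$ and $b$ otherwise. Let $h_2(u,v,y)=c_y$ for $y\in\{0,1\}$. Let $h_0(u,v,z)$ be $1$ if $u\neq v$ and $z=\psi(a,b,c_1)$, and $0$ otherwise.

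*Case 2.* There is $\delta\in\mathfrak F$ such that $\delta(u,u)$ is constant, but $\delta(a,b)\ne\delta(b,b)$ for some reals $a,b$. Put
$$G(u,v,y)=h_0\big(u,v,\delta(h_1(u,v,y),h_1(v,v,y))\big).$$
For the standard choice, let $h_1(u,v,y)$ be $a$ if $u\ne v$ and $y=1$, and $b$ otherwise. Let $h_0(u,v,z)$ be $1$ if $z=\delta(a,b)$, and $0$ otherwise.

Both properties are immediate in each case. ∎

We next want a term that hides a value from every $n$-query functional. The pigeonhole argument of Section 3 no longer applies, because nested calls of an adaptive functional may keep producing new queries. Instead, we disable one query at a time. With $h$ as a free variable, define
$$
\begin{aligned}
K^y&=\lambda g.\,K\big(\lambda z.\,G(z,y,g\,z)\big),\\
H_0\,K\,w&=K(\lambda z.w),\\
H_{n+1}\,K\,w&=H_n\,\Big(\lambda g.\,K\big(\lambda y.\,H_n\,K^y\,(g\,y)\big)\Big)\,w .
\end{aligned}
$$
Each $H_n$ is a term of $\Lambda_{\mathfrak F}$. By induction, $H_n\,K\,w$ is always a value of $K$.

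For a finite nonempty $S\subseteq\mathbb R$, call $K$ an *$S$-disjunction* if $K(g)=\max_{z\in S}g(z)$ for all $\{0,1\}$-valued $g$.

**Lemma 11.**

1. *For every $h$, if $K$ is $n$-query, then $H_n\,K\,w$ is independent of $w$.*
2. *For standard $h$, if $K$ is an $S$-disjunction and $|S|>n$, then $H_n\,K\,w=w$ for $w\in\{0,1\}$.*

*Proof.* Both statements are clear for $n=0$. For the induction step, write $K'$ for the functional $\lambda g.K(\lambda y.H_n\,K^y\,(g\,y))$, so that $H_{n+1}K=H_nK'$.

(1) For $\theta:\mathbb R^2\to\mathbb R$, put $K[\theta](g)=K(\lambda z.\theta(z,g\,z))$. If $K$ has first query $q$, then
$$K[\theta](g)=K_{\theta(q,g(q))}[\theta](g).$$
It follows by induction that $K[\theta]$ is $m$-query whenever $K$ is. It also follows that $K[\theta]$ needs one query fewer if $\theta(q,\cdot)$ is constant.

Let $K$ be $(n+1)$-query, with first query $q$. Since $G(q,q,\cdot)$ is constant, $K^q$ is $n$-query. By induction, $\theta(y,w)=H_n\,K^y\,w$ is constant in $w$ at $y=q$. Hence $K'=K[\theta]$ is $n$-query, and the induction hypothesis applies again.

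(2) Let $K$ be an $S$-disjunction with $|S|>n+1$. For each real $y$, the functional $K^y$ is an $(S\setminus\{y\})$-disjunction. By induction, $H_n\,K^y\,(g\,y)=g\,y$ for all $\{0,1\}$-valued $g$. So $K'$ is an $S$-disjunction, and the induction hypothesis applies again. ∎

*Proof of Theorem 1(3).* We nest the terms $H_n$ and place an exponentially long computation behind each of them. Put
$$
\begin{aligned}
X_n\,y&=h_3\big(n,1,h_3(n,2,\cdots h_3(n,2^n,y)\cdots)\big),\\
V_n&=\lambda h\,K.\ H_0\,K\Big(X_0\big(H_1\,K\,(X_1\cdots X_{n-1}(H_n\,K\,0)\cdots)\big)\Big).
\end{aligned}
$$
If $K$ is $n$-query, Lemma 11(1) gives $V_m\,h\,K=V_n\,h\,K$ for all $m\ge n$. Let $\Phi\,h\,K$ be this eventual value, or $0$ if $K$ is not $n$-query for any $n$. By Lemma 1, $\Phi$ is $\mathfrak F$-conservative.

Suppose that $\Phi$ is $\mathfrak A$-definable by a term $t$. Then $t\,h\,D_N=\Phi\,h\,D_N$ for all $h$ and $N$, where $D_N$ is the functional of Section 3. Let $e$ be the size of the long normal form of $t$. Each call of $D_N$ evaluates the body of its argument $N$ times. So evaluating $t\,h\,D_N$ consults at most $eN^e$ entries of $h$.

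Choose $n$ such that $2^n>eN^e$ for $N=n+1$. Take a standard $h$ for which $h_3$ returns its last argument. For some $j\le2^n$, no entry $h_3(n,j,\cdot)$ is consulted. Change $h_3(n,j,y)$ to $1-y$ for all $y$. This leaves $t\,h\,D_N$ unchanged, and $h$ remains standard.

Since $D_N$ is $N$-query, $\Phi\,h\,D_N=V_N\,h\,D_N$. The innermost value $H_N\,D_N\,0$ lies in $\{0,1\}$ and does not depend on $h_3$. By Lemma 11(2), the maps $H_0D_N,\dots,H_nD_N$ are the identity on $\{0,1\}$. Before the change, every $X_i$ is the identity. After it, $X_n$ exchanges $0$ and $1$, and the others are still the identity. So $\Phi\,h\,D_N$ changes, a contradiction. ∎

In particular, the converse of containment fails at order three over each of the classes that motivate [2]: the polynomials, the continuous functions and the differentiable functions. It already fails over the clone generated by subtraction.

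## 7 Related Work

The Containment Theorem is due to Barthe et al. [2], who note that it can also be derived from a result of Lafont [6]. We know of no earlier study of its converse. Higher-order extensions of a *single* class of functions have been studied in several settings. Ehrhard [4] relates extensional presheaves over the polynomials to finiteness spaces, and Marzion [9] studies higher-order analogues of clones, in particular over the Booleans. In complexity theory, Seth [13] shows that preserving polynomial time does not force a second-order functional to be basic feasible. Theorem 1 concerns preservation of all the clones above a given one.

Characterizations of λ-definability by invariance go back to Plotkin [12]. Over an infinite ground set, he treats order two by logical relations and all orders by Kripke-style relations. Jung and Tiuryn [5] use Kripke relations of varying arity. These results assume that a functional respects relations defined at its own type. Our hypothesis concerns only the first-order functions that can be computed with it. Whether that suffices depends on the identities satisfied by the first-order operators, and Theorem 1 determines exactly when it does in the analytic case.

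Several of our tools have well-known ancestors. Diagonalizing against all possible definitions, in order to pass from non-uniform to explicit definability, is familiar from computable structure theory [1]. Separating higher-order terms by arguments built from first-order symbols goes back to Statman [14]. Reading a term back from its value on generic arguments is the idea behind normalization by evaluation [3]. The maps $r_\tau$ are analogues of the finite projections used by Milner [10]. Extensional third-order functionals that detect the queries of their argument appear in Longley's work on sequential realizability [7].

The word *taut* is taken from Manes [8]; see also [11]. Definition 2 says that the set functor associated with the clone preserves inverse images. We impose no condition on its monad structure.

## 8 Conclusion and Future Work

Among extensions by set-theoretic primitives, and up to contextual equivalence, the Containment Theorem characterizes the simply typed λ-calculus. Relative to an analytic library, the characterization holds exactly when the library has no cancellation. Otherwise it holds up to order two and fails at order three.

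Our positive results use analyticity, through Lemma 2, and we do not know how far this can be relaxed. Two concrete open cases are primitives of order two over the continuous functions, and primitives of all orders over the taut clone generated by $\max$. It would also be interesting to describe all the conservative primitives over the polynomials. The counterexamples in Sections 3 and 6 are limits of sequences of terms that stabilize in each first-order program, and we do not know whether every conservative primitive arises in this way.

## References

1. C. Ash, J. Knight, M. Manasse, T. Slaman. Generic copies of countable structures. *Annals of Pure and Applied Logic* 42, 1989.
2. G. Barthe, R. Crubillé, U. Dal Lago, F. Gavazzo. On the versatility of open logical relations: continuity, automatic differentiation, and a containment theorem. *ESOP*, 2020.
3. U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. *LICS*, 1991.
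4. T. Ehrhard. On finiteness spaces and extensional presheaves over the Lawvere theory of polynomials. Preprint, 2007.
5. A. Jung, J. Tiuryn. A new characterization of lambda definability. *TLCA*, 1993.
6. Y. Lafont. *Logiques, catégories et machines*. PhD thesis, Université Paris 7, 1988.
7. J. Longley. The sequentially realizable functionals. *Annals of Pure and Applied Logic* 117, 2002.
8. E. G. Manes. Taut monads and T0-spaces. *Theoretical Computer Science* 275, 2002.
9. E. Marzion. *Closed Sets of Higher-Order Functions*. MSc thesis, Universiteit van Amsterdam, 2016.
10. R. Milner. Fully abstract models of typed λ-calculi. *Theoretical Computer Science* 4, 1977.
11. R. Paré. Taut functors and the difference operator. arXiv:2407.21129, 2024.
12. G. D. Plotkin. Lambda-definability in the full type hierarchy. In *To H. B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism*. Academic Press, 1980.
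13. A. Seth. There is no recursive axiomatization for feasible functionals of type 2. *LICS*, 1992.
14. R. Statman. Completeness, invariance and λ-definability. *Journal of Symbolic Logic* 47, 1982.
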